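\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{cite}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\HS}{\operatorname{HS}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Lower Bounds for Every Semidefinite Surrogate of the Tensor Nuclear Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For real $N$-tensors of dimensions $n\times\dots\times n$, with $N\geq3$ fixed, consider any norm whose unit ball is described by a semidefinite program with matrices of size $r$. We prove unconditionally that such a norm cannot approximate the tensor nuclear norm within a factor smaller than $c\,(n/\log^3(rn))^{(N-2)/4}$. A constant factor thus requires $r\geq\exp(\Omega(n^{1/3}))$. When $r$ is polynomial in $n$, minimizing the norm needs at least $n^{N/2}$ Gaussian measurements, up to logarithmic factors, to recover a random rank one tensor even approximately. For even $N$, the nuclear norm of the square matrix flattening is therefore optimal for this task among polynomial size semidefinite norms, up to logarithmic factors. A similar obstruction holds for completion from random entries, provided that a fixed relative slack in the norm is allowed.
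\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
The matrix nuclear norm recovers low rank matrices from few measurements, and it can be minimized by a small semidefinite program. The tensor nuclear norm also has good recovery properties \cite{yuan-zhang}, but computing it is NP-hard \cite{friedland-lim}. Convex methods for tensors therefore replace it by a norm that a semidefinite program can handle. Examples are the sum of the nuclear norms of the matrix flattenings \cite{gandy-recht-yamada}, the nuclear norm of a square flattening \cite{mu}, theta norms \cite{rauhut-stojanac} and sum-of-squares norms \cite{barak-moitra}.

Hu \cite{hu} measured the loss in the first of these replacements. For $N$-tensors of dimensions $n\times\dots\times n$, the flattenings determine the tensor nuclear norm within a factor $n^{(N-2)/2}$. Sphere coverings reduce the factor to the order of $(n/\log n)^{(N-2)/2}$ \cite{he}. There is also a loss in recovery. The tensor nuclear norm recovers a rank one tensor to any fixed accuracy from $O(n)$ Gaussian measurements, whereas the square flattening uses about $n^{N/2}$ of them when $N$ is even \cite{mu}. Is this loss a defect of flattenings, or is it shared by every semidefinite program of moderate size?

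Earlier lower bounds answer the question for restricted methods. Those for the sum-of-squares hierarchy are in \cite{hss,bgl,hkprss,potechin-rajendran} for the spectral norm and in \cite{barak-moitra} for completion. Tang, Han and Zhang \cite{tang} derive lower bounds for approximating the spectral norm from the hardness of a detection problem. For arbitrary semidefinite programs, the closest work is that of Lee, Raghavendra and Steurer \cite{lrs}, which was applied to tensor optimization at high accuracy in \cite{hnw}. Their method hides a small hard instance in a much larger one, and for constant approximation factors it gives quasi-polynomial bounds on the size. Weakly exponential bounds for linear programs that approximate constraint satisfaction problems are in \cite{kmr}.

We answer the question for every norm whose unit ball has a semidefinite description of size $r$. The description need not be symmetric or efficiently constructible, and no complexity hypothesis is used. For fixed $N\geq3$ and real tensors, the results are as follows.
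\begin{enumerate}[(i)]
\item The norm misses the tensor nuclear norm by a factor of at least $c\,(n/\log^3(rn))^{(N-2)/4}$ (Theorem~\ref{thm:gap}).
\item With at most $c\,n^{N/2}/\log^{3(N-2)/2}(rn)$ Gaussian measurements of a random rank one tensor, minimizing the norm typically does hardly better than answering zero (Theorem~\ref{thm:recovery}). The exponent $N/2$ is sharp, and for even $N$ a matrix flattening attains it.
\item With at most $c\,n^{N/2}/\log^{2(N-2)}(rn)$ random entries of a random rank one sign tensor, there is typically a completion that vanishes almost everywhere and whose expected norm is at most $1+\eta$ times that of the true tensor (Theorem~\ref{thm:completion}). Here $\eta>0$ is fixed and $c$ depends on it.
\end{enumerate}
The exponent in (i) is sharp for bounding the spectral norm of a Gaussian tensor. We do not prove a matching upper bound for all tensors.

As in \cite{lrs}, we approximate a function with positive semidefinite values by a sum of squares of low degree. We then test it against a truncated likelihood ratio, which is the pseudo-calibration idea of \cite{bhkkmp,hkprss}. The step that is new, to our knowledge, is Proposition~\ref{prop:sos}: after a fixed amount of noise, the degree needed for error $\varepsilon$ is only polylogarithmic in $r/\varepsilon$.

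Section~\ref{sec:norms} introduces the norms and Section~\ref{sec:noise} develops the approximation. Sections~\ref{sec:bound} and \ref{sec:recovery} treat tensors with equal dimensions, and Section~\ref{sec:general} extends the approximation bound to unequal dimensions.

\section{Semidefinite Norms}\label{sec:norms}
Fix $N\geq3$ and let $n\geq2$. The space $\mathbb R^{n\times\dots\times n}$ of $N$-tensors has dimension $M:=n^N$. It carries the entrywise inner product and the Hilbert--Schmidt norm $\|\cdot\|_{\HS}$. The \textit{spectral norm} is
\[
\|\mathcal T\|:=\max\big\{\langle\mathcal T,\mathbf x_1\otimes\dots\otimes\mathbf x_N\rangle : \|\mathbf x_1\|=\dots=\|\mathbf x_N\|=1\big\},
\]
and its dual is the \textit{nuclear norm} $\|\cdot\|_\ast$. The letters $c$ and $C$ denote positive constants, which depend only on $N$ unless stated otherwise.

Throughout, $\mathcal G$ is a tensor with independent standard Gaussian entries. We have
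\begin{equation}\label{gauss}
n\leq\E\|\mathcal G\|^2\leq Cn.
\end{equation}
The lower bound comes from a single fiber, and the upper bound from the usual net argument \cite{tomioka-suzuki}.

We call $\|\cdot\|_\diamond$ a \textit{semidefinite norm of size $r$} if it is a norm whose unit ball has the form
\[
\{\pi(Y) : Y\in\mathfrak L,\ Y\succeq0\},
\]
where $\mathfrak L$ is an affine space of symmetric $r\times r$ matrices and $\pi$ is a linear map. Its dual norm is denoted by
\[
h(\mathcal T):=\max\{\langle\mathcal T,\mathcal A\rangle : \|\mathcal A\|_\diamond\leq1\}.
\]

For example, a matrix $A$ has nuclear norm at most one if and only if there are $U$ and $W$ with
\begin{equation}\label{block}
\begin{pmatrix}U&A\\A^{\mathsf T}&W\end{pmatrix}\succeq0,\qquad \tr U=\tr W=1.
\end{equation}
Thus the nuclear norms of all matrix flattenings, as well as their sums and maxima, are semidefinite norms of size polynomial in $n$. The Hilbert--Schmidt norm has size $M+1$. Block diagonal matrices show that the maximum of two norms of sizes $r_1$ and $r_2$ has size $r_1+r_2$.

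The next lemma combines the factorization theorem of \cite{gpt} with a rescaling of the kind used in \cite{bdp,lrs}. We include the proof.

\begin{lemma}[Factorization]\label{lem:factor}
Let $\|\cdot\|_\diamond$ be a semidefinite norm of size $r$, and let $\|\mathcal A_v\|_\diamond\leq t_v\leq1$ for all $v$ in a finite set. There are positive semidefinite $r\times r$ matrices $B_v$, and $K_{\mathcal T}$ for every $\mathcal T$ with $h(\mathcal T)=1$, such that
\[
t_v-\langle\mathcal T,\mathcal A_v\rangle=\tr(K_{\mathcal T}B_v),\qquad \tr K_{\mathcal T}\leq2,\qquad \tr B_v\leq r.
\]
\end{lemma}

\begin{proof}
The range of a feasible matrix of maximal rank contains the range of every feasible matrix. After restricting to it, we may assume that $\mathfrak L$ contains a positive definite matrix. If $h(\mathcal T)=1$, the affine function $1-\langle\mathcal T,\pi(Y)\rangle$ has minimum zero on the feasible set. By strong duality, it agrees on $\mathfrak L$ with $\tr(K_{\mathcal T}Y)$ for some $K_{\mathcal T}\succeq0$. Choose a feasible $Y_v$ with $t_v\pi(Y_v)=\mathcal A_v$, and put $B_v:=t_vY_v$. This gives the identity.

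Compress all the matrices to the sum of the ranges of the $B_v$'s. Let $B$ maximize the determinant over the convex hull of the $B_v$'s, so that $B$ is positive definite. Replace $B_v$ by $B^{-1/2}B_vB^{-1/2}$ and $K_{\mathcal T}$ by $B^{1/2}K_{\mathcal T}B^{1/2}$. The maximizer is now the identity matrix $I$. The derivative of $\log\det$ at $I$ in the direction $B_v-I$ is nonpositive, so $\tr B_v\leq r$. Moreover, $\tr K_{\mathcal T}$ is a convex combination of the numbers $t_v-\langle\mathcal T,\mathcal A_v\rangle\leq2$. Padding with zeros restores the size $r$.
\end{proof}

\section{Noise and Sums of Squares}\label{sec:noise}
Let $Q$ be a cube $\{-1,1\}^d$ with the uniform probability measure. No estimate in this section depends on $d$. A function on $Q$ has an expansion $f(\mathbf z)=\sum_S\widehat f(S)\mathbf z^S$, where $\mathbf z^S:=\prod_{a\in S}z_a$, and its degree is the largest $|S|$ that occurs. The \textit{noise operator} is
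\[
P_\rho f(\mathbf z):=\sum_S\rho^{|S|}\widehat f(S)\mathbf z^S.
\]
It acts entrywise on matrix valued functions, and $P_\rho P_\sigma=P_{\rho\sigma}$. For complex $|\rho|\leq1$, it is a contraction of $L^2$. For $\rho\in[-1,1]$, it is self-adjoint and
\begin{equation}\label{noise}
P_\rho f(\mathbf z)=\E_{\mathbf y}f(\mathbf y\mathbf z),
\end{equation}
where $\mathbf y$ has independent signs of mean $\rho$ and the product is taken entrywise.

We first approximate $P_\rho f$ in $L^4$. The use of complex noise rates and conformal maps for estimates of this type follows \cite{eskenazis-ivanisvili}.

\begin{lemma}[Truncation]\label{lem:trunc}
Let $f:Q\to[-1,1]$, let $0<\delta\leq1$, and let $D$ be a positive integer. There is a real polynomial $q$ of degree at most $D$, depending linearly on $f$, such that
\[
\|P_{e^{-\delta}}f-q\|_{L^4}\leq2\delta^{-2}e^{-\delta^2D/3}.
\]
\end{lemma}

\begin{proof}
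The function $\tanh$ maps the strip $|\operatorname{Im}\zeta|\leq\pi/4$ into the closed unit disc, and the real line into $[-1,1]$. Hence $\zeta\mapsto P_{\tanh\zeta}f$ is bounded and holomorphic on the strip. Its $L^\infty$ norm is at most one on the real line, and its $L^2$ norm is at most one on the boundary. Complex interpolation bounds its $L^p$ norm by one on the lines $|\operatorname{Im}\zeta|=\pi/(2p)$, for $p\geq2$. In particular,
\[
\|P_{\tanh\zeta}f\|_{L^4}\leq1\quad\text{whenever }|\operatorname{Im}\zeta|\leq\pi/8.
\]

Put $\varphi(w):=\tanh(\frac12\operatorname{artanh}w)$. Then $\|P_{\varphi(w)}f\|_{L^4}\leq1$ for $|w|<1$. Write
\[
P_{\varphi(w)}f=\sum_{k\geq0}w^kg_k.
\]
Cauchy's estimate gives $\|g_k\|_{L^4}\leq1$. Since $\varphi(0)=0$ and $\varphi$ has real Taylor coefficients, $g_k$ is a real polynomial of degree at most $k$.

At $w=1/\cosh\delta$ we have $\varphi(w)=e^{-\delta}$. The polynomial $q:=\sum_{k\leq D}w^kg_k$ has error at most
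\[
\sum_{k>D}w^k=\frac{(\cosh\delta)^{-D}}{\cosh\delta-1}.
\]
The result follows from $\cosh\delta\geq1+\delta^2/2\geq e^{\delta^2/3}$.
\end{proof}

If $0\preceq F\preceq I$, then $F$ is the square $F^2$ plus a remainder lying between $0$ and $I/4$. Repeating this on the rescaled remainder reduces the error geometrically, but it doubles the degree at each step. We insert a little noise between the steps, which keeps the degree from growing.

\begin{proposition}[Sum of Squares]\label{prop:sos}
Let $0<\tau\leq1$, and let $J$ and $D$ be positive integers with $D\geq9(J/\tau)^3$. Let $U$ be a function from $Q$ to symmetric $r\times r$ matrices with $0\preceq U\preceq I$. Then
\[
P_{e^{-\tau}}U=\Sigma+R,
\]
where $\Sigma$ is a finite sum of squares of symmetric matrix polynomials of degree at most $D$, and every entry of $R$ has $L^2$ norm at most $5r\,4^{-J}$.
\end{proposition}

\begin{proof}
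Put $\delta:=\tau/J$ and $P:=P_{e^{-\delta}}$. Starting from $U_0:=U$, define
\[
F_j:=PU_j,\qquad U_{j+1}:=4(F_j-F_j^2).
\]
By \eqref{noise} and induction, all the $F_j$'s and $U_j$'s take values between $0$ and $I$. Applying $PU_j=F_j^2+\frac14U_{j+1}$ repeatedly, we get
\begin{equation}\label{telescope}
P_{e^{-\tau}}U=P^JU_0=\sum_{j=0}^{J-1}4^{-j}P^{J-1-j}(F_j^2)+4^{-J}U_J.
\end{equation}

The entries of $U_j$ lie in $[-1,1]$. Lemma~\ref{lem:trunc} gives a symmetric matrix polynomial $H_j$ of degree at most $D$ such that every entry of $F_j-H_j$ has $L^4$ norm at most
\[
2\delta^{-2}e^{-3/\delta}\leq4^{-1/\delta}\leq4^{-J}.
\]
In particular, the entries of $H_j$ have $L^4$ norm at most $2$. Since
\[
F_j^2-H_j^2=(F_j-H_j)F_j+H_j(F_j-H_j),
\]
H\"older's inequality bounds the $L^2$ norm of every entry of $F_j^2-H_j^2$ by $3r\,4^{-J}$.

Let
\[
\Sigma:=\sum_{j=0}^{J-1}4^{-j}P^{J-1-j}(H_j^2).
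\]
By \eqref{noise}, $\Sigma(\mathbf z)$ is a nonnegative combination of the matrices $H_j(\mathbf y\mathbf z)^2$, and $H_j(\mathbf y\mathbf z)$ has degree at most $D$ in $\mathbf z$. As $P$ contracts $L^2$, \eqref{telescope} shows that every entry of the remainder has $L^2$ norm at most $(\frac43\cdot3r+1)4^{-J}\leq5r\,4^{-J}$.
\end{proof}

Every norm satisfies Jensen's inequality for nonnegative weights. We now show that a semidefinite norm also satisfies it, after noise and up to a small error, for signed weights that are nonnegative against squares of low degree.

\begin{proposition}[A Jensen Inequality]\label{prop:jensen}
Let $\tau$, $J$ and $D$ be as in Proposition~\ref{prop:sos}, and put $\rho:=e^{-\tau}$. Let $(L_v)$ be a finite family of real functions on $Q$ such that
\begin{enumerate}[\rm(a)]
\item $\E[L_vq^2]\geq0$ for every $v$ and every real polynomial $q$ of degree at most $D$;
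\item $\|\sum_vb_vL_v\|_{L^2}\leq2$ whenever $b_v\in[-1,1]$ for all $v$.
\end{enumerate}
If $\|\cdot\|_\diamond$ is a semidefinite norm of size $r$ and $\|\mathcal A_v\|_\diamond\leq t_v\leq1$, then
\begin{equation}\label{jensen}
\Big\|\sum_vP_\rho L_v(\mathbf z)\,\mathcal A_v\Big\|_\diamond\leq\sum_vP_\rho L_v(\mathbf z)\,t_v+\Delta(\mathbf z)
\end{equation}
for a function $\Delta\geq0$ with $\E\Delta\leq20r^4\,4^{-J}$.
\end{proposition}

\begin{proof}
Let $\Delta$ be the smallest nonnegative function satisfying \eqref{jensen}. For each $\mathbf z$, choose $\mathcal T(\mathbf z)$ with $h(\mathcal T(\mathbf z))=1$ that attains the norm on the left hand side. With the matrices of Lemma~\ref{lem:factor}, define
\[
Y(\mathbf z):=\sum_vL_v(\mathbf z)B_v,\qquad
U(\mathbf z):=\begin{cases}\frac12K_{\mathcal T(\mathbf z)}&\text{if }\Delta(\mathbf z)>0,\\0&\text{otherwise}.\end{cases}
\]
Then $0\preceq U\preceq I$ and $\Delta=-2\tr(U\,P_\rho Y)$. Write $P_\rho U=\Sigma+R$ as in Proposition~\ref{prop:sos}. Since $P_\rho$ is self-adjoint,
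\[
\E\Delta=-2\,\E\tr(\Sigma Y)-2\,\E\tr(RY).
\]

If $H$ is a symmetric matrix polynomial of degree at most $D$, then $\tr(H^2B_v)=\|HB_v^{1/2}\|_{\HS}^2$ is a sum of squares of real polynomials of degree at most $D$. So (a) gives $\E\tr(\Sigma Y)\geq0$.

The entries of $B_v$ lie in $[-r,r]$, so by (b) every entry of $Y$ has $L^2$ norm at most $2r$. Therefore
\[
\E\Delta\leq2\,|\E\tr(RY)|\leq2\cdot r^2\cdot5r\,4^{-J}\cdot2r=20r^4\,4^{-J}.\qedhere
\]
\end{proof}

\section{Bounds for Semidefinite Norms}\label{sec:bound}
In the spectral norm, a Gaussian tensor is about $\sqrt n$ times as large as a unit rank one tensor. We first show that in the dual of a small semidefinite norm this ratio is at least about $n^{N/4}$.

\begin{proposition}[Lower Bound]\label{prop:lower}
Let $\mathcal X=\mathbf x_1\otimes\dots\otimes\mathbf x_N$, where the factors are independent and are either all uniform on the unit sphere or all uniform on the normalized sign vectors. Let $h$ be the dual of a semidefinite norm of size $r$. If $\alpha,\beta>0$ and $h(\mathcal X)\geq\beta$ with probability at least $\alpha$, then
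\[
\big(\E\,h(\mathcal G)^2\big)^{1/2}\geq\frac{c\,\beta\,M^{1/4}}{\ell^{3(N-2)/4}},\qquad\text{where }\ell:=\log(rM/\alpha).
\]
\end{proposition}

\begin{proof}
A uniform unit vector is the image of a random normalized sign vector under an independent Haar orthogonal matrix. In the spherical case, we can therefore fix an orthogonal change of basis in each mode after which the hypothesis holds for sign vectors. This changes neither the size of the norm nor the law of $\mathcal G$. So it suffices to treat sign vectors.

For an $N$-tuple $v$ of sign vectors, let $\mathcal X_v$ be their tensor product, which has entries $\pm1$. Let $V$ be the set of tuples with $h(\mathcal X_v)\geq\beta\sqrt M$. It has density at least $\alpha$. For $v\in V$, choose $\mathcal A_v$ with
\[
\|\mathcal A_v\|_\diamond=1,\qquad\langle\mathcal X_v,\mathcal A_v\rangle\geq\beta\sqrt M.
\]
Let $J$ be the least integer with $J\geq\ell$ and $20r^4\,4^{-J}\leq1/M$, so that $J\leq C\ell$. Put
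\[
\tau:=1,\qquad D:=9J^3,\qquad\theta:=\big(2e^2\sqrt M\,(2D)^{(N-2)/2}\big)^{-1/2}.
\]
We take $Q$ to be the cube of all tensors $\mathbf z$ with entries $\pm1$, and define
\[
L_v(\mathbf z):=\frac1{|V|}\sum_{|S|\leq2D}\theta^{|S|}\mathcal X_v^S\,\mathbf z^S .
\]
This is the part of degree at most $2D$ of the nonnegative function $|V|^{-1}\prod_a(1+\theta(\mathcal X_v)_az_a)$. Hence condition (a) of Proposition~\ref{prop:jensen} holds.

Condition (b) is a variant of the low degree computation in \cite{kwb}. Let $v$ and $v'$ be independent and uniform on $V$, and let $|b_v|\leq1$. Comparing sets of $k$ positions with ordered $k$-tuples of positions, we have
\[
\sum_{|S|=k}\big(\E\,b_v\mathcal X_v^S\big)^2\leq\frac1{k!}\big\|\E\,b_v\mathcal X_v^{\otimes k}\big\|_{\HS}^2\leq\frac1{k!}\,\E|\langle\mathcal X_v,\mathcal X_{v'}\rangle|^k.
\]
If instead $u$ and $u'$ are independent and uniform on all tuples, then $\langle\mathcal X_u,\mathcal X_{u'}\rangle$ is a product of $N$ independent sums of random signs. Khintchine's inequality gives
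\begin{equation}\label{moments}
\big(\E|\langle\mathcal X_u,\mathcal X_{u'}\rangle|^p\big)^{1/p}\leq p^{N/2}\sqrt M\qquad\text{for all }p\geq2.
\end{equation}
For $1\leq k\leq2D$, take $p:=\max\{k,2\ell\}$. Then $\alpha^{-2/p}\leq e$, and hence
\[
\frac{\theta^{2k}}{k!}\,\E|\langle\mathcal X_v,\mathcal X_{v'}\rangle|^k\leq\Big(\frac{e^2\theta^2p^{N/2}\sqrt M}{k}\Big)^k.
\]
Since $2D\geq(2\ell)^3$ and $N\geq3$, we have $p^{N/2}/k\leq(2D)^{(N-2)/2}$. The right hand side is thus at most $2^{-k}$. Summing over $k$ gives $\|\sum_vb_vL_v\|_{L^2}^2\leq2$, which proves (b).

Apply Proposition~\ref{prop:jensen} with $t_v=1$ and $\rho=1/e$, and write
\[
\mathcal A(\mathbf z):=\sum_vP_\rho L_v(\mathbf z)\mathcal A_v,\qquad t(\mathbf z):=\sum_vP_\rho L_v(\mathbf z).
\]
Then $\|\mathcal A(\mathbf z)\|_\diamond\leq t(\mathbf z)+\Delta(\mathbf z)$, with $\|t\|_{L^2}\leq2$ and $\E\Delta\leq1/M$. The terms of degree one in $L_v$ give
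\[
\E\langle\mathbf z,\mathcal A(\mathbf z)\rangle=\frac{\rho\theta}{|V|}\sum_v\langle\mathcal X_v,\mathcal A_v\rangle\geq\rho\theta\beta\sqrt M.
\]
The standard basis tensor at position $a$ equals $\E[z_a\mathbf z]$, so its dual norm is at most $\E h(\mathbf z)$. It follows that $\max_Qh\leq M\|h\|_{L^2}$, and therefore
\[
\E\langle\mathbf z,\mathcal A(\mathbf z)\rangle\leq\E\big[h\cdot(t+\Delta)\big]\leq3\|h\|_{L^2}.
\]
Consequently, $\|h\|_{L^2}\geq\rho\theta\beta\sqrt M/3\geq c\beta M^{1/4}\ell^{-3(N-2)/4}$. Finally, conditioning on the signs of the entries of $\mathcal G$ and using convexity, we get $\E\,h(\mathcal G)^2\geq\frac2\pi\|h\|_{L^2}^2$.
\end{proof}

The power of $n$ in Proposition~\ref{prop:lower} cannot be improved. This is known from \cite{mu,hss,bgl}, and we give a short proof in the present terms.

\begin{proposition}[Upper Bound]\label{prop:upper}
There is a semidefinite norm $\|\cdot\|_\diamond\leq\|\cdot\|_\ast$ of size at most $3n^{N-1}$ whose dual satisfies
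\[
\E\,h(\mathcal G)^2\leq\begin{cases}Cn^{N/2}&\text{if $N$ is even},\\ Cn^{N/2}\sqrt{\log n}&\text{if $N$ is odd}.\end{cases}
\]
For even $N$, one can take the nuclear norm of an $n^{N/2}\times n^{N/2}$ flattening.
\end{proposition}

\begin{proof}
For even $N$, $h(\mathcal G)$ is the spectral norm of a square Gaussian matrix, and the bound is standard.

Let $N=2k+1$. For a matrix $W$ on $\mathbb R^{n^k}\otimes\mathbb R^{n^k}$, let $W^\Gamma$ be its transpose in the second factor. Take as unit ball the set of tensors $\mathcal A$ whose mode $1$ flattening $A_{(1)}$ satisfies \eqref{block} with the additional constraint $W^\Gamma\succeq0$. This set is compact, convex and symmetric, and it contains all unit rank one tensors. The size is $n+2n^{N-1}$.

For $\mathcal A$ in this ball, $A_{(1)}=U^{1/2}OW^{1/2}$ with $\|O\|\leq1$. The Cauchy--Schwarz inequality gives
\[
\langle\mathcal G,\mathcal A\rangle^2\leq\tr\big(G_{(1)}^{\mathsf T}G_{(1)}W\big)=\tr\Big(\sum_{i=1}^nH_iW^\Gamma\Big)\leq\Big\|\sum_{i=1}^nH_i\Big\|,
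\]
where $H_i:=(\mathbf g_i\mathbf g_i^{\mathsf T})^\Gamma$ and the $\mathbf g_i$'s are the rows of $G_{(1)}$. The $H_i$'s are independent with mean $I$. Also, $\|H_i\|$ is the squared spectral norm of $\mathbf g_i$ viewed as an $n^k\times n^k$ matrix, so $\E\|H_i\|^2\leq Cn^{2k}$.

The matrix Khintchine inequality \cite{tropp} states that $\E\|\sum_i\epsilon_iH_i\|\leq\sqrt{2\log(2d)}\,\|\sum_iH_i^2\|^{1/2}$ for fixed symmetric $d\times d$ matrices and independent random signs $\epsilon_i$. After symmetrization, it yields
\[
\E\Big\|\sum_iH_i\Big\|\leq n+C\sqrt{\log n}\;n^{k+1/2},
\]
as required.
\end{proof}

The approximation bound now follows.

\begin{theorem}[The Gap]\label{thm:gap}
Let $\|\cdot\|_\diamond$ be a semidefinite norm of size $r$ such that
\[
\|\mathcal A\|_\diamond\leq\|\mathcal A\|_\ast\leq\kappa\|\mathcal A\|_\diamond
\]
for every $N$-tensor $\mathcal A\in\mathbb R^{n\times\dots\times n}$. Then
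\begin{equation}\label{gap}
\kappa\geq\left(\frac{\E\,h(\mathcal G)^2}{\E\|\mathcal G\|^2}\right)^{1/2}\geq c\left(\frac{n}{\log^3(rn)}\right)^{(N-2)/4}.
\end{equation}
The second inequality is attained, up to logarithmic factors, by a norm of polynomial size.
\end{theorem}

\begin{proof}
By duality, $\|\mathcal T\|\leq h(\mathcal T)\leq\kappa\|\mathcal T\|$ for all $\mathcal T$. The right hand inequality gives the first part of \eqref{gap}. The left hand one allows us to take $\alpha=\beta=1$ in Proposition~\ref{prop:lower}, which together with \eqref{gauss} gives the second part. The last assertion follows from Proposition~\ref{prop:upper} and \eqref{gauss}.
\end{proof}

In particular, for large $n$, a factor $\kappa\leq n^{(N-2)/4-\varepsilon}$ requires $\log r\geq c\,n^{4\varepsilon/(3(N-2))}$, and a bounded factor requires $\log r=\Omega(n^{1/3})$.

\section{Recovery and Completion}\label{sec:recovery}
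A norm could approximate the nuclear norm badly and still be a good regularizer. The results of this section therefore assume no relation between $\|\cdot\|_\diamond$ and $\|\cdot\|_\ast$.

Let $\Phi\mathcal A:=(\langle\mathcal G_i,\mathcal A\rangle)_{i=1}^m$, where $\mathcal G_1,\dots,\mathcal G_m$ are independent copies of $\mathcal G$. Given the measurements $\Phi\mathcal X$, consider the problem
\begin{equation}\label{program}
\min\big\{\|\mathcal A\|_\diamond : \Phi\mathcal A=\Phi\mathcal X\big\}.
\end{equation}
We will use Gordon's inequality \cite{gordon}: if $h$ is a norm with $h\leq b\|\cdot\|_{\HS}$, then
\begin{equation}\label{gordon}
\E\min_{\|\mathbf u\|=1}h\Big(\sum_{i=1}^mu_i\mathcal G_i\Big)\geq\E\,h(\mathcal G)-b\sqrt m.
\end{equation}

\begin{theorem}[Recovery]\label{thm:recovery}
Fix a semidefinite norm $\|\cdot\|_\diamond$ of size $r$ and a number $0<\varepsilon<1$. Let $\mathcal X$ be a product of $N$ independent uniform unit vectors, independent of $\Phi$. If
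\[
1\leq m\leq\frac{c\,\varepsilon^2n^{N/2}}{\log^{3(N-2)/2}(rn)},
\]
then, with probability at least $1-1/n-2e^{-m/2}$, every minimizer $\widehat{\mathcal X}$ of \eqref{program} satisfies
\[
\|\widehat{\mathcal X}-\mathcal X\|_{\HS}>1-\varepsilon.
\]
\end{theorem}

\begin{proof}
The function
\[
t(\mathcal X):=\min\{\|\mathcal A\|_\diamond : \|\mathcal A-\mathcal X\|_{\HS}\leq1-\varepsilon\}
\]
is continuous and positive on the unit rank one tensors. Choose a quantile $t_0>0$ with
\[
\mathbb P(t(\mathcal X)<t_0)\leq1/n\leq\mathbb P(t(\mathcal X)\leq t_0).
\]
The set
\[
\mathfrak B:=\{\mathcal A : \|\mathcal A\|_\diamond\leq t_0,\ \|\mathcal A\|_{\HS}\leq2\}
\]
is the unit ball of a semidefinite norm of size $r+M+1$. Its dual norm $h_0$ satisfies $h_0\leq2\|\cdot\|_{\HS}$.

If $t(\mathcal X)\leq t_0$, a tensor attaining $t(\mathcal X)$ lies in $\mathfrak B$ and has inner product at least $\varepsilon$ with $\mathcal X$. So Proposition~\ref{prop:lower} applies to $h_0$ with $\alpha=1/n$ and $\beta=\varepsilon$. When $c$ is small enough, it gives $(\E\,h_0(\mathcal G)^2)^{1/2}\geq10\sqrt m$. The Gaussian Poincar\'e inequality bounds the variance of $h_0(\mathcal G)$ by $4$. Hence $\E\,h_0(\mathcal G)\geq8\sqrt m$.

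By \eqref{gordon}, the random variable $\min_{\|\mathbf u\|=1}h_0(\sum_iu_i\mathcal G_i)$ has mean at least $6\sqrt m$. It is a $2$-Lipschitz function of the Gaussian entries, so it is at least $4\sqrt m$ with probability at least $1-e^{-m/2}$. As $\mathbf u\mapsto h_0(\sum_iu_i\mathcal G_i)$ is the support function of $\Phi(\mathfrak B)$, this set then contains the Euclidean ball of radius $4\sqrt m$. Gaussian concentration also gives $\|\Phi\mathcal X\|\leq2\sqrt m$ with probability at least $1-e^{-m/2}$.

When both events occur, $2\Phi\mathcal X\in\Phi(\mathfrak B)$, and the value of \eqref{program} is at most $t_0/2$. If moreover $t(\mathcal X)\geq t_0$, no minimizer lies within distance $1-\varepsilon$ of $\mathcal X$.
\end{proof}

To see that the exponent is sharp, recall the $M^\ast$ bound \cite{vershynin}: the intersection of the unit ball of a norm with $\ker\Phi$ has expected diameter at most $C\,\E h(\mathcal G)/\sqrt m$. If $\|\cdot\|_\diamond\leq\|\cdot\|_\ast$, then $(\widehat{\mathcal X}-\mathcal X)/2$ lies in this intersection. Thus, for even $N$, the square flattening reaches any fixed accuracy with $O(n^{N/2})$ measurements. For odd $N$, the norm of Proposition~\ref{prop:upper} does so with $O(n^{N/2}\sqrt{\log n})$. By \eqref{gauss}, the tensor nuclear norm needs only $O(n)$.

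We turn to completion. Let $\Omega$ contain each of the $n^N$ positions independently with probability $m/n^N$. Identify the position $(i_1,\dots,i_N)$ with the set $\{(1,i_1),\dots,(N,i_N)\}$. For a set $F$ of positions, let $\partial F$ be the set of pairs that belong to an odd number of members of $F$. The following count is standard.

\begin{lemma}[Expansion]\label{lem:expansion}
For $k\geq1$ and $b\geq0$, the expected number of sets $F\subseteq\Omega$ with $|F|=k$ and $|\partial F|\leq b$ is at most
\[
\Big(\frac{2^Ne\,m\,k^{(N-2)/2}}{n^{N/2}}\Big)^kn^{b/2}.
\]
\end{lemma}

\begin{proof}
Draw $k$ independent uniform positions and reveal their $Nk$ pairs one at a time. Each pair repeats an earlier one with conditional probability at most $k/n$. If at most $b$ pairs occur an odd number of times, there are at least $(Nk-b)/2$ repetitions. For $k\leq n$, a union bound shows that this has probability at most
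\[
2^{Nk}(k/n)^{Nk/2}n^{b/2}.
\]
For $k>n$, the same bound is trivial. The expectation in question is at most $m^k/k!\leq(em/k)^k$ times this probability.
\end{proof}

We write $\mathcal Y_\Omega$ for the tensor that agrees with $\mathcal Y$ on $\Omega$ and is zero elsewhere.

\begin{theorem}[Completion]\label{thm:completion}
For $0<\eta<1$, there is $c=c(N,\eta)>0$ with the following property. Let $r\geq1$ and
\[
m\leq\frac{c\,n^{N/2}}{\log^{2(N-2)}(rn)}.
\]
With probability at least $1-\eta$, the sample $\Omega$ is contained in a set $\Omega'$ of at most $n^{N/2}$ positions such that every semidefinite norm of size $r$ satisfies
\[
\E\|\mathcal Y_{\Omega'}\|_\diamond\leq(1+\eta)\,\E\|\mathcal Y\|_\diamond.
\]
Here the expectations are over a product $\mathcal Y$ of $N$ independent uniform sign vectors.
\end{theorem}

\begin{proof}
Define $\tau$ by $e^{N\tau}=1+\eta/2$, and put $\rho:=e^{-\tau}$. Let $J$ be the least integer with $20r^4\,4^{-J}\leq\eta/(4M)$, and put
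\[
D:=\lceil9(J/\tau)^3\rceil,\qquad s:=\lceil D\log_2n\rceil.
\]
Then $D\geq N$ and $s\leq C(N,\eta)\log^4(rn)$. For small $c$, the quantity in parentheses in Lemma~\ref{lem:expansion} is at most $\gamma:=\eta/4$ for all $k\leq2s$.

Following Grigoriev \cite{grigoriev} and Schoenebeck \cite{schoenebeck}, let
\[
\mathfrak S:=\{\partial F : F\subseteq\Omega,\ |F|\leq s,\ |\partial F|\leq2D\}.
\]
Let $\Omega'$ be the set of positions that belong to $\mathfrak S$. It contains $\Omega$. By Lemma~\ref{lem:expansion}, $\E|\Omega'|\leq2\gamma n^{N/2}$. Call $F\subseteq\Omega$ bad if $s<|F|\leq2s$ and $|\partial F|\leq2D$. The expected number of bad sets is at most $2\gamma^{s+1}n^D\leq2\gamma$. So, with probability at least $1-\eta$, we have $|\Omega'|\leq n^{N/2}$ and no set is bad. Fix such an $\Omega$.

For sets $S,S'$ of at most $D$ pairs, write $S\sim S'$ if $S\triangle S'\in\mathfrak S$. This relation is reflexive and symmetric. It is also transitive. Indeed, if $F$ and $F'$ witness $S\sim S'$ and $S'\sim S''$, then $|F\triangle F'|\leq2s$ and $\partial(F\triangle F')=S\triangle S''$. Since no set is bad, $|F\triangle F'|\leq s$.

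On $Q:=\{-1,1\}^{Nn}$, put $\lambda(\mathbf z):=\sum_{S\in\mathfrak S}\mathbf z^S$. For every real polynomial $q$ of degree at most $D$,
\[
\E[\lambda q^2]=\sum_{S\sim S'}\widehat q(S)\widehat q(S')\geq0,
\]
because each equivalence class contributes a square. Hence the functions
\[
L_{\mathbf v}(\mathbf z):=|Q|^{-1}\lambda(\mathbf v\mathbf z),\qquad\mathbf v\in Q,
\]
satisfy condition (a) of Proposition~\ref{prop:jensen}. They also satisfy (b), since $\sum_{\mathbf v}b_{\mathbf v}L_{\mathbf v}$ is the orthogonal projection of the function $\mathbf v\mapsto b_{\mathbf v}$ onto the span of the monomials indexed by $\mathfrak S$.

Let $\mathcal Y(\mathbf z)$ be the rank one tensor whose entry at position $a$ is $\mathbf z^a$. Scale the norm so that $\max_{\mathbf z}\|\mathcal Y(\mathbf z)\|_\diamond=1$. The standard basis tensor at $a$ equals $\E[\mathbf z^a\mathcal Y(\mathbf z)]$, so $1\leq M\,\E\|\mathcal Y\|_\diamond$. Take $\mathcal A_{\mathbf v}:=\mathcal Y(\mathbf v)$ and $t_{\mathbf v}:=\|\mathcal Y(\mathbf v)\|_\diamond$. We have
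\[
\sum_{\mathbf v}P_\rho L_{\mathbf v}(\mathbf z)\,\mathcal Y(\mathbf v)=\rho^N\mathcal Y(\mathbf z)_{\Omega'},\qquad \E\,P_\rho L_{\mathbf v}=|Q|^{-1}.
\]
Taking expectations in \eqref{jensen} gives
\[
\rho^N\,\E\|\mathcal Y_{\Omega'}\|_\diamond\leq\E\|\mathcal Y\|_\diamond+\frac{\eta}{4M}\leq(1+\eta/4)\,\E\|\mathcal Y\|_\diamond.
\]
The result follows, as $(1+\eta/2)(1+\eta/4)\leq1+\eta$.
\end{proof}

The tensor $\mathcal Y_{\Omega'}$ fits every observation, yet it is wrong in all but a fraction $n^{-N/2}$ of the entries. The norm in Theorem~\ref{thm:completion} may even be chosen after $\Omega$ is known. By contrast, a constant bound on the M-norm, whose unit ball is the convex hull of the rank one sign tensors, gives completion to any fixed accuracy from $O(n)$ entries \cite{gpy}. The theorem does not exclude a guarantee that depends on distinguishing values of the norm within a factor $1+\eta$.

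\section{Generalization}\label{sec:general}
Let $2\leq I_1\leq\dots\leq I_N$, and now put $M:=I_1\cdots I_N$. In this format, the factor in \cite{hu} is $\sqrt{I_2\cdots I_{N-1}}$. The approximation bound extends to this format, and it covers the M-norm as well.

\begin{theorem}[General Gap]\label{thm:general}
Suppose that a semidefinite norm of size $r$ on $\mathbb R^{I_1\times\dots\times I_N}$ approximates either the nuclear norm or the M-norm within a factor $\kappa$, in the sense of Theorem~\ref{thm:gap}. Then
\[
\kappa\geq\frac{c}{\log^{3(N-2)/4}(rM)}\left(\frac{I_1\cdots I_{N-1}}{I_N}\right)^{1/4}.
\]
\end{theorem}

\begin{proof}
The dimensions enter the proof of Proposition~\ref{prop:lower} only through the number $M$ of entries and the estimate \eqref{moments}. For unequal dimensions, Khintchine's inequality bounds the left hand side of \eqref{moments} by
\[
\prod_{j=1}^N\sqrt{pI_j}=p^{N/2}\sqrt M.
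\]
So the proposition holds without change.

Scale the M-norm so that the vertices of its unit ball have Hilbert--Schmidt norm one. For either norm, we then have $h(\mathcal X)\geq1$ for every normalized rank one sign tensor $\mathcal X$, and $h\leq\kappa\|\cdot\|$. Apply Proposition~\ref{prop:lower} with $\alpha=\beta=1$, and use the bound $\E\|\mathcal G\|^2\leq CI_N$ from \cite{tomioka-suzuki}.
\end{proof}

\end{document}
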